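# Monotonicity of Degrees of Freedom and Risk in the Training Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments with unrolled denoising networks, a larger training set raises the degrees of freedom (DOF) and lowers both the residual sum of squares (RSS) and the test error. We ask whether these trends are laws, and study the exact minimizer of the noise-averaged training loss, the target of a network with unlimited capacity. Suppose the signal has independent, symmetric, log-concave coefficients in some orthonormal basis. We prove that every additional sample strictly increases the DOF and strictly decreases the RSS and the test error, in every dimension and at every noise level. The scaled DOF and the test error thus form nested bounds that close on the Bayes risk. For Gaussian signals, the test error decreases in every linear inverse problem. We also show that the trained denoiser is on average a proximal map, at all sample sizes and noise levels, exactly when the signal law is log-concave. Without log-concavity, the DOF can overshoot its limit by any factor and the test error can increase.

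## 1 Introduction

Clean training images are scarce in many restoration tasks. Mardani et al. [1] examined this issue for unrolled networks through Stein's unbiased risk estimate (SURE) [2], which splits the mean-squared error (MSE) into RSS and DOF. As the number $N$ of training images grows, their DOF rises, their RSS and MSE fall, and the scaled DOF approaches the MSE. Their weight-sharing network has fewer parameters and yet more DOF. These trends are reported without proof.

Such trends cannot be taken for granted. Empirical risk minimization can get worse with more data [3]. Monotonicity has been proved for particular parametric estimators, such as tuned ridge regression [4] and Gaussian maximum likelihood [5].

We consider the nonparametric estimator that minimizes the training loss over all maps. The closest earlier work is by Levin and Nadler [6]. They used its test error as an upper bound on the Bayes risk, and its average weighted variance, which is its scaled DOF, as a lower bound. They supported the lower bound by an expansion in $1/N$ whose leading term has the right sign for Gaussian densities. The same estimator appears in diffusion models, where it has been analyzed in high-dimensional limits [7, 8, 9].

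The closest finite-sample result is that of Burda et al. [10]. It implies that the expected Kullback–Leibler divergence from the noisy signal law to its empirical counterpart is nonincreasing in $N$. By de Bruijn's identity, that divergence is a weighted integral of the excess MSE over noise levels. It does not determine what happens at any one level. We know of no earlier finite-sample monotonicity theorem for the DOF, RSS or MSE of this estimator.

**Contributions.** We express all three quantities through the winner of a race among the training samples, and then condition on the score of the runner-up. The main results are:

- For independent symmetric log-concave coefficients, DOF, RSS and MSE are strictly monotone at every $N$ (Theorem 2). In particular, both bounds of [6] are valid and improve with every sample.
- For Gaussian signals, the MSE is strictly decreasing for every measurement operator (Theorem 3).
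- Log-concavity is characterized by the mean trained denoiser being a proximal map (Theorem 1).
- Sharing a denoiser across coordinates increases its DOF, while the DOF and MSE laws can fail without log-concavity (Propositions 1 and 3).

Section 2 sets up the problem and Section 3 states the theorems. Section 4 evaluates specific models, and Section 5 concludes. All proofs are in the Appendix.

*Notations.* Superscripts $(i)$ index samples and subscripts $j$ index coordinates. The Jacobian of $h$ is $\nabla h$, and $\preceq$ is the semidefinite order. A law is log-concave if it has a log-concave density on an affine subspace. Point masses are included.

## 2 Preliminaries and Problem Statement

We observe
$$y=\Phi x+v,\qquad x\sim\pi,\qquad v\sim\mathcal N(0,\sigma^2I_m),$$
with $x$ and $v$ independent. The law $\pi$ on $\mathbb R^n$ has a finite second moment and is not a point mass. The training labels $x^{(1)},\dots,x^{(N)}$ are drawn independently from $\pi$, independently of the test pair $(x,y)$.

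### 2.1 Training with unlimited capacity

We average the training loss of [1] over the noise, as happens when noise is redrawn during training:
$$\min_h\ \frac1N\sum_{i=1}^N\mathbb E_v\big\|h(\Phi x^{(i)}+v)-x^{(i)}\big\|^2. \tag{1}$$
The minimizer is the posterior mean under the empirical law of the labels:
$$h_N(y)=\sum_i w_i\,x^{(i)},\qquad w_i=\frac{L_i}{\sum_kL_k},\qquad L_i=e^{-\|y-\Phi x^{(i)}\|^2/2\sigma^2}.$$
For $\Phi=I$ and unit step size, the unrolled scheme of [1] returns its proximal network applied to $y$. A sufficiently wide proximal network with biases can therefore approximate $h_N$. Our results concern $h_N$ itself.

### 2.2 The components of SURE

Expectations below are over both the training set and the test pair. Define
$$C_N=\mathbb E\,(h_N(y)-x)(h_N(y)-x)^{\mathsf T},\qquad C_\infty=\mathbb E\operatorname{Cov}(x\mid y).$$
Their traces are $\mathrm{MSE}_N$ and the Bayes risk $\mathrm{MMSE}$. For denoising ($\Phi=I$), differentiation gives
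$$\nabla h_N=\sigma^{-2}\sum_iw_i\,(x^{(i)}-h_N)(x^{(i)}-h_N)^{\mathsf T}. \tag{2}$$
Set
$$J_N=\mathbb E\nabla h_N(y),\qquad \mathrm{DOF}_N=\operatorname{tr}J_N,\qquad \mathrm{RSS}_N=\mathbb E\|h_N(y)-y\|^2 .$$
Stein's identity reads $\mathrm{MSE}_N=\mathrm{RSS}_N+2\sigma^2\mathrm{DOF}_N-n\sigma^2$.

**Lemma 1.** *For $\Phi=I$ and every $\pi$, both $C_N$ and $\sigma^2J_N$ converge to $C_\infty$. Hence $\mathrm{RSS}_N\to n\sigma^2-\mathrm{MMSE}$.*

The question is whether these limits are approached monotonically. We will obtain a stronger property. Call a sequence $(a_N)_{N\ge1}$ **steadily decreasing** if
$$a_N-a_{N+1}=N\int_{(0,1)}(1-u)^{N-1}\rho(du)\qquad\text{for all }N\ge1$$
for some finite nonnegative measure $\rho$. Such a sequence is either constant or strictly decreasing, and its decrements divided by $N$ are completely monotone. The property is preserved by adding constants, by nonnegative combinations and by integrable mixtures.

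## 3 Risk Analysis

The lemmas in this section are stated for $\Phi=I$ and $\sigma=1$. Rescaling gives the general $\sigma$.

### 3.1 A race among the training samples

Fix $y$. Let $X\sim\pi$, let $\tau$ be an independent unit exponential variable, and define the score
$$S=\tfrac12\|X-y\|^2+\log\tau .$$
Give each label its own exponential variable $\tau_i$, and let $K$ be the index with the smallest score. This is the familiar Gumbel-max construction [11].

**Lemma 2.** *Fix $y$.*

*(i) Given the labels, $\mathbb P(K=i)=w_i$ and $\mathbb E\,\tau_K=\sum_iw_i^2$.*

*(ii) Let $\chi(X,\tau)$ be integrable. If $s\mapsto\mathbb E[\chi\mid S\le s]$ is nonnegative and nondecreasing, then $N\mapsto\mathbb E\,\chi(x^{(K)},\tau_K)$ is steadily decreasing.*

Part (ii) removes $N$ from the problem. To check its hypothesis we use a standard total positivity argument, as in Efron [12].

**Lemma 3.** *Let $A$ be a real random variable and $\phi\ge0$ a nondecreasing function with $\mathbb E\phi(A)<\infty$. Let $k$ be a bounded log-concave function with $\mathbb Ek(s-A)>0$ for all $s$. Then*
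$$s\longmapsto\frac{\mathbb E[\phi(A)k(s-A)]}{\mathbb E\,k(s-A)}$$
*is nondecreasing. When $k$ is the distribution function of an independent variable $B$, this ratio equals $\mathbb E[\phi(A)\mid A+B\le s]$.*

### 3.2 Degrees of freedom and risk

#### 3.2.1 Log-concave signals

Let $\bar h_N(y)$ be the average of $h_N(y)$ over training sets. An individual $h_N$ can be arbitrarily steep between two labels. Its average is much better behaved.

**Theorem 1.** *Let $\Phi=I$. If $\pi$ is log-concave, then*
$$0\preceq\nabla\bar h_N(y)\preceq I\qquad\text{for all }y,N,\sigma.$$
*Consequently $\bar h_N$ is the proximal map of a convex function, and $\mathrm{DOF}_N\le n$. Conversely, if $\bar h_N$ is nonexpansive for all $N$ and $\sigma$, then $\pi$ is log-concave.*

#### 3.2.2 Independent coefficients

Monotonicity will be proved under the following condition.

**(A)** In some orthonormal basis the coordinates are independent, and each has a log-concave law that is symmetric about its mean.

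This includes every Gaussian law, as well as Laplace or uniform coefficients in an orthonormal wavelet basis. By translation and rotation we may work in that basis with mean zero. Write
$$\beta_j=y_j-\mathbb E[x_j\mid y].$$

**Lemma 4.** *Assume (A), fix $y$ and $j$, and put $e=y_j-X_j$. Then both*
$$\mathbb E[\beta_je\mid S\le s]\qquad\text{and}\qquad\mathbb E[e(e-\beta_j)\mid S\le s]$$
*are nonnegative and nondecreasing in $s$.*

The first function governs the DOF and the second governs the risk. Together with Lemma 2, they give the main result.

**Theorem 2.** *Let $\Phi=I$ and let $\pi$ satisfy (A). For every $\sigma>0$ and $\theta\in\mathbb R^n$, the sequences*
$$-\theta^{\mathsf T}J_N\theta,\qquad \theta^{\mathsf T}C_N\theta,\qquad \mathrm{RSS}_N$$
*are steadily decreasing. Moreover, $\mathrm{RSS}_N$ is strictly decreasing, and*
$$0=\sigma^2\mathrm{DOF}_1<\sigma^2\mathrm{DOF}_2<\cdots<\mathrm{MMSE}<\cdots<\mathrm{MSE}_2<\mathrm{MSE}_1 .$$
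*Both sides converge to $\mathrm{MMSE}$.*

Taking $\theta$ to be a single pixel gives the bounds of [6], in expectation, at every sample size. The theorem also shows that the scaled DOF always underestimates the risk under (A).

### 3.3 General measurements

**Theorem 3.** *Suppose that $z=\Phi x$ satisfies (A), and that $x=\Gamma z+\xi$ for a matrix $\Gamma$ and a vector $\xi$ independent of $z$. Then $\theta^{\mathsf T}C_N\theta$ is steadily decreasing for every $\theta$, and $\mathrm{MSE}_N$ decreases strictly to $\mathrm{MMSE}$.*

The hypothesis holds for every Gaussian $\pi$ and every $\Phi$, including blur and Fourier undersampling. It also holds when $\pi$ satisfies (A) and $\Phi$ is diagonal in the same basis.

## 4 Exact Evaluations

We now take $\Phi=I$ and address three questions.

*Q1. How does constraining the denoiser change its DOF?*

*Q2. How many samples does the DOF need to approach its limit?*

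*Q3. What survives without log-concavity?*

### 4.1 Weight sharing

For Q1, minimize (1) over three nested classes:

- all maps ("full");
- maps $(\eta_1(y_1),\dots,\eta_n(y_n))$ ("sep");
- maps $(\eta(y_1),\dots,\eta(y_n))$ ("shared").

**Proposition 1.** *Let $n\ge2$, and let the coordinates of $x$ be i.i.d., symmetric and log-concave. For every $N$,*
$$\mathrm{DOF}^{\rm full}_N\le\mathrm{DOF}^{\rm sep}_N<\mathrm{DOF}^{\rm shared}_N,\qquad \mathrm{RSS}^{\rm full}_N\ge\mathrm{RSS}^{\rm sep}_N>\mathrm{RSS}^{\rm shared}_N,$$
*and $\mathrm{MSE}^{\rm sep}_N>\mathrm{MSE}^{\rm shared}_N$. All these gaps vanish as $N\to\infty$.*

Thus the smallest class has the most DOF. Reversals of this kind are known in particular regression problems [13], but here the reversal holds at every sample size and noise level. The effect on DOF and RSS matches the one reported in [1]. The sharing here is across coordinates, however, whereas theirs is across iterations.

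### 4.2 Speed of saturation

**Proposition 2.** *For Gaussian $\pi$, put $d=\mathrm{MMSE}/\sigma^2$. Then $\mathrm{DOF}_N\le\sqrt{2d\log N}$.*

In answer to Q2, reaching half of the limiting DOF requires $N\ge e^{d/8}$.

### 4.3 Multimodal and sparse signals

Both the DOF law and the risk law can fail for symmetric signals in one dimension, which answers Q3.

**Proposition 3.** *Let $n=1$ and $\sigma=1$.*

*(i) If $\pi$ is uniform on $\{-a,0,a\}$, then $\mathrm{DOF}_2\to\infty$ and $\mathrm{MMSE}=\lim_N\mathrm{DOF}_N\to0$ as $a\to\infty$.*

*(ii) Let $\pi=(1-\epsilon)\delta_0+\epsilon\,\mathcal N(0,a^2)$. For every sufficiently large $a$ and all sufficiently small $\epsilon>0$, we have $\mathrm{MSE}_N>\mathrm{MSE}_2$ at $N=\lceil e^{a^2/2}\rceil$.*

Part (i) shows that the lower bound of [6] can fail by any factor. Part (ii) shows that the monotonicity in [10], valid for all signal laws, does not extend in general to a single noise level.

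## 5 Conclusions

The three sample-size trends observed in [1] are theorems for the exact training minimizer when the signal has independent symmetric log-concave coefficients. For Gaussian signals, the risk law extends to all linear inverse problems. Some assumption on the signal is necessary.

Two questions remain open. We have not decided whether Theorem 2 holds for every log-concave law. We also make no claim about networks of fixed capacity trained by stochastic gradient methods.

## 6 Appendix

We take $\sigma=1$ throughout. We use the theorem of Prékopa and Borell [14, 15]: a law $\mu$ is log-concave if and only if
$$\mu((1-t)E+tF)\ge\mu(E)^{1-t}\mu(F)^t$$
for all nonempty Borel sets $E,F$ and $t\in(0,1)$. The class is closed under products and weak limits. The inequality has the following consequence.

**(P)** If $Y$ has a log-concave law and $q$ is jointly convex, then $(y,s)\mapsto\mathbb P(q(y,Y)\le s)$ is log-concave.

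The variable $\log\tau$ has the log-concave density $g(t)=e^{t-e^t}$.

### 6.1 Proof of Lemma 1

For fixed $y$, the strong law of large numbers gives $h_N(y)\to\mathbb E[x\mid y]$ and $\nabla h_N(y)\to\operatorname{Cov}(x\mid y)$ almost surely. The weights decrease with the distance to $y$. Hence (2) and Chebyshev's sum inequality give
$$\|h_N-y\|^2+\operatorname{tr}\nabla h_N=\sum_iw_i\|x^{(i)}-y\|^2\le\frac1N\sum_i\|x^{(i)}-y\|^2. \tag{3}$$
The right side is an average of identically distributed integrable variables. It is therefore uniformly integrable, whether $y$ is fixed or random. Since $\nabla h_N\succeq0$ and $\|h_N-x\|^2\le2\|h_N-y\|^2+2\|v\|^2$, the expectations converge. The RSS limit follows from Stein's identity. The same argument gives $\bar h_N(y)\to\mathbb E[x\mid y]$ for each $y$. ∎

### 6.2 Proof of Lemma 2

(i) The scores are $\log(\tau_i/L_i)$. Given the labels, the variables $\tau_i/L_i$ are independent exponentials with rates $L_i$. Their minimum is exponential with rate $\sum_kL_k$ and is independent of $K$, and $\mathbb P(K=i)=w_i$. Since $\tau_K=L_K\min_k(\tau_k/L_k)$, we get $\mathbb E\tau_K=\sum_iw_i^2$.

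(ii) The distribution function $G$ of $S$ is continuous and strictly increasing, so $U=G(S)$ is uniform on $(0,1)$. The function $M(u)=\mathbb E[\chi\mid U\le u]$ is continuous and nondecreasing on $(0,1]$, with values in $[0,\mathbb E\chi]$. For $N\ge2$,
$$a_N:=\mathbb E\chi(x^{(K)},\tau_K)=N\,\mathbb E[\chi\,(1-U)^{N-1}]=\int_0^1M(u)\,N(N-1)u(1-u)^{N-2}\,du .$$
The last step uses $(1-U)^{N-1}=(N-1)\int_U^1(1-u)^{N-2}du$.

Thus $a_N=\mathbb EM(V_N)$, where $V_N$ is the second smallest of $N$ independent uniform variables. This also holds for $N=1$ if we set $V_1=1$. Consequently
$$a_N=M(0+)+\int_{(0,1)}\mathbb P(V_N>u)\,dM(u).$$
The event $V_{N+1}\le u<V_N$ occurs precisely when exactly one of the first $N$ variables is at most $u$ and the new one is too. Its probability is $Nu^2(1-u)^{N-1}$. The claim follows with $\rho(du)=u^2\,dM(u)$. ∎

### 6.3 Proof of Lemma 3

For $s<s'$ and $a<a'$, log-concavity gives
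$$k(s-a)\,k(s'-a')\ge k(s-a')\,k(s'-a). \tag{4}$$
So, for an independent copy $A'$ of $A$,
$$\big(\phi(A')-\phi(A)\big)\big(k(s-A)k(s'-A')-k(s-A')k(s'-A)\big)\ge0 .$$
Taking expectations yields
$$\mathbb E[\phi(A)k(s'-A)]\;\mathbb Ek(s-A)\ge\mathbb E[\phi(A)k(s-A)]\;\mathbb Ek(s'-A).\qquad∎$$

### 6.4 Proof of Theorem 1

Let $\psi(y)=-\mathbb E\log\sum_iL_i$, with the expectation over the labels. The bounds $\|h_N\|\le\max_i\|x^{(i)}\|$ and $\|\nabla h_N\|\le\max_i\|x^{(i)}\|^2$ justify differentiating under the expectation. We get $\bar h_N=y-\nabla\psi$ and, by (2), $\nabla\bar h_N\succeq0$. It remains to show that $\psi$ is convex.

By the proof of Lemma 2(i), the expected smallest score equals $\psi(y)+\mathbb E\log\tau$. If $Q(y,u)$ denotes the $u$-quantile of $S$, then
$$\psi(y)+\mathbb E\log\tau=\int_0^1Q(y,u)\,N(1-u)^{N-1}du .$$
The epigraph of $Q(\cdot,u)$ is $\{(y,s):\mathbb P(S\le s)\ge u\}$. This set is convex by (P), applied to $Y=(X,\log\tau)$. Hence $\psi$ is convex and $\nabla\bar h_N\preceq I$. A nonexpansive gradient of a convex function is a proximal map [16], and $\mathrm{DOF}_N=\mathbb E\operatorname{tr}\nabla\bar h_N(y)\le n$.

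For the converse, let $N\to\infty$. By Section 6.1, the map $y\mapsto\mathbb E[x\mid y]$ is nonexpansive at every noise level. It equals $y+\sigma^2\nabla\log p_\sigma(y)$, where $p_\sigma$ is the density of $y$. Thus every $p_\sigma$ is log-concave, and so is their weak limit $\pi$ as $\sigma\to0$. ∎

### 6.5 Proof of Lemma 4

If $X_j$ is a point mass, then $e=\beta_j$ and the claim is immediate. Otherwise let $f$ be its even log-concave density. By reflection we may assume $y_j\ge0$.

*Step 1: the conditional mean.* For $r\ge0$ with $f(r-y_j)>0$, put
$$\phi(r)=\mathbb E\big[e\,\big|\,|e|=r\big]=r\,\frac{1-\lambda(r)}{1+\lambda(r)},\qquad\lambda(r)=\frac{f(r+y_j)}{f(r-y_j)} .$$
These values of $r$ form an interval carrying the law of $|e|$. Evenness and log-concavity give $\lambda\le1$, and log-concavity makes $\lambda$ nonincreasing. Hence $\phi$ is nonnegative and nondecreasing. Reweighting the law of $e$ by a function of $|e|$ does not change $\phi$.

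Write $S=e^2/2+B$, where
$$B=B_0+\log\tau,\qquad B_0=\tfrac12\sum_{l\ne j}(X_l-y_l)^2 .$$
The variable $B$ is independent of $e$. Its distribution function $G_B$ is continuous and positive, and it is log-concave by (P). The law $\nu_s$ of $e$ given $S\le s$ has density proportional to
$$f(y_j-e)\,G_B(s-e^2/2).$$
This density is log-concave in $e$, because $\log G_B$ is concave and nondecreasing. Let $\mu_s$ be its mean. Since $\mu_s=\mathbb E[\phi(|e|)\mid S\le s]$, Lemma 3 shows that $\mu_s$ is nondecreasing in $s$.

*Step 2: comparison with the posterior.* Let $\nu$ be the law with density proportional to $f(y_j-e)\exp(-e^2/2)$. By independence of the coordinates, its mean is $\beta_j$. Thus $\beta_j=\mathbb E_\nu\phi(|e|)\ge0$.

With $t=\exp(-e^2/2)$, the density of $\nu_s$ relative to $\nu$ is proportional to
$$\mathbb E_{B_0}\,\frac{1-\exp\big(-t\exp(s-B_0)\big)}{t}.$$
This is nonincreasing in $t$, hence nondecreasing in $|e|$. Chebyshev's association inequality gives
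$$\mu_s\ge\beta_j\ge0. \tag{5}$$
The assertion about $\beta_je$ follows. Furthermore,
$$\mathbb E_{\nu_s}[e(e-\beta_j)]=\operatorname{Var}(\nu_s)+\mu_s(\mu_s-\beta_j)\ge0. \tag{6}$$

*Step 3: truncation reduces variance.* Conditioning a log-concave density on an interval does not increase its variance. This fact is known, and we include a proof using the concave profile of [17].

Let $Q$ be the quantile function and $H=1/Q'$ the density evaluated at $Q$. The function $H$ is nonnegative. It is concave, because $H'$ is the logarithmic derivative of the density evaluated at $Q$.

Conditioning on an interval of mass $p<1$ gives a quantile function $u\mapsto Q(u_0+pu)$, with $0\le u_0\le1-p$. Since $u_0+pu$ is a convex combination of $u$ and $u_0/(1-p)$ with weights $p$ and $1-p$, concavity gives $H(u_0+pu)\ge pH(u)$. The new quantile function therefore has derivative at most $Q'$. Now use
$$\operatorname{Var}=\tfrac12\iint\big(Q(u)-Q(u')\big)^2\,du\,du'.$$

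*Step 4: monotonicity of (6).* Fix $s<s'$. By (4), the density of $\nu_s$ relative to $\nu_{s'}$ is a bounded nonincreasing function of $|e|$. So $\nu_s$ is a mixture of the laws $\nu_{s'}(\,\cdot\mid|e|\le r)$, with $r\in(0,\infty]$.

Each of these laws has variance at most $\operatorname{Var}(\nu_{s'})$, by Step 3. Its mean $\mu$ lies in $[0,\mu_{s'}]$, because $\phi$ is nonnegative and nondecreasing. By convexity and (5),
$$\mu(\mu-\beta_j)\le\max\{0,\ \mu_{s'}(\mu_{s'}-\beta_j)\}=\mu_{s'}(\mu_{s'}-\beta_j).$$
Thus the expectation of $e(e-\beta_j)$ under each component is at most its expectation under $\nu_{s'}$. Averaging over the mixture completes the proof. ∎

### 6.6 Proof of Theorem 2

Changing the sign of coordinate $j$ in the labels, the test signal and the noise preserves their joint law and the weights. Hence $J_N$ and $C_N$ are diagonal in the basis of (A).

Put $e_K=y_j-x^{(K)}_j$. Gaussian integration by parts gives $(J_N)_{jj}=\mathbb E[v_jh_{N,j}(y)]$. We also have $\mathbb E[v_j\mid y]=\beta_j$ and $\mathbb E[v_jy_j]=1$. Lemma 2(i) therefore yields
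$$1-(J_N)_{jj}=\mathbb E[\beta_je_K]. \tag{7}$$
By (2) and Lemma 2(i),
$$\mathbb E(h_{N,j}-y_j)^2+(J_N)_{jj}=\mathbb E\,e_K^2. \tag{8}$$
Stein's identity in coordinate $j$ is $(C_N)_{jj}=\mathbb E(h_{N,j}-y_j)^2+2(J_N)_{jj}-1$. Substituting (7) and (8) gives
$$(C_N)_{jj}=\mathbb E[e_K(e_K-\beta_j)]. \tag{9}$$

For each fixed $y$, Lemmas 2(ii) and 4 show that the right sides of (7) and (9) are steadily decreasing. We may average over $y$, since all variables involved are square integrable. This proves the claims for $J_N$ and $C_N$.

Next, summing (8) over $j$ gives
$$\mathrm{RSS}_N+\mathrm{DOF}_N=\mathbb E\|x^{(K)}-y\|^2.$$
The right side is steadily decreasing by Lemmas 2 and 3, with $A=\frac12\|X-y\|^2$ and $B=\log\tau$. Adding $-\mathrm{DOF}_N$ shows that $\mathrm{RSS}_N$ is steadily decreasing.

Finally, $\mathrm{DOF}_1=0<\mathrm{MMSE}$ and $\mathrm{MSE}_1=2\operatorname{tr}\operatorname{Cov}(x)>\mathrm{MMSE}$. By Lemma 1, neither sequence is constant, so both are strictly monotone. Strictness for the RSS follows from strictness for the DOF. ∎

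### 6.7 Proof of Theorem 3

Write $x^{(i)}=\Gamma z^{(i)}+\xi^{(i)}$. The weights are those of the denoising problem for $z$, and
$$h_N(y)-x=\Gamma\Big(\sum_iw_iz^{(i)}-z\Big)+\Big(\sum_iw_i\xi^{(i)}-\xi\Big).$$
Given $z$, $v$ and all $z^{(i)}$, the second term has mean zero and covariance $(1+\sum_iw_i^2)\operatorname{Cov}(\xi)$. If $C_N^z$ is the error matrix for denoising $z$, then
$$C_N=\Gamma C_N^z\Gamma^{\mathsf T}+\Big(1+\mathbb E\sum_iw_i^2\Big)\operatorname{Cov}(\xi).$$
Quadratic forms in the first term are steadily decreasing by Theorem 2. That term vanishes if $z$ is a point mass.

For the second term, $\mathbb E\sum_iw_i^2=\mathbb E\tau_K$. Apply Lemma 3 with $A=\log\tau$, $\phi=\exp$ and $B=\frac12\|Z-y\|^2$, where $Z$ is an independent copy of $z$. The distribution function of $B$ is log-concave by (P). Lemma 2(ii) then shows that $\mathbb E\tau_K$ is steadily decreasing.

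Since $\sum_iw_i^2\le1/\sum_iL_i\to0$ almost surely, bounded convergence and Lemma 1 give
$$C_N\to\Gamma C^z_\infty\Gamma^{\mathsf T}+\operatorname{Cov}(\xi)=C_\infty.$$
Strictness follows from $\mathrm{MSE}_1>\mathrm{MMSE}$. ∎

### 6.8 Proof of Proposition 1

The "sep" minimizer uses a scalar denoiser with $N$ labels in each coordinate. The "shared" minimizer pools the coordinates and uses a scalar denoiser with $nN$ labels. Theorem 2 in dimension one gives the strict inequalities, and Lemma 1 gives the common limits.

To compare "full" with "sep", fix $y$ and $j$ with $y_j\ge0$, and put
$$e_i=y_j-x_j^{(i)},\qquad c_i=e_i^2/2+\log\tau_i.$$
Apply Lemma 3 with $k=g$ and the function $\phi$ from Section 6.5. It shows that $\mathbb E[e_i\mid c_i=c]$ is nondecreasing in $c$. Likewise $\mathbb E[e_i^2\mid c_i=c]$ is nondecreasing.

The "sep" winner minimizes $c_i$. The "full" winner is determined by the $c_i$ and the other coordinates, and those coordinates are independent of all $(e_i,\tau_i)$. Conditioning on this information shows that both $\mathbb Ee_K$ and $\mathbb Ee_K^2$ are at least as large for "full" as for "sep". Reflection handles $y_j<0$. Equations (7) and (8) give the two remaining inequalities. ∎

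### 6.9 Proof of Proposition 2

Center $\pi$, let $\Sigma$ be its covariance, and put $\beta=(I+\Sigma)^{-1}y$. Then $\mathbb E\,\beta^{\mathsf T}\Sigma\beta=\operatorname{tr}\Sigma(I+\Sigma)^{-1}=d$. The Gaussian maximal inequality, applied given $y$, yields
$$\mathrm{DOF}_N=\mathbb E\langle h_N(y),\beta\rangle\le\mathbb E\max_i\langle x^{(i)},\beta\rangle\le\sqrt{2\log N}\;\mathbb E\sqrt{\beta^{\mathsf T}\Sigma\beta}\le\sqrt{2d\log N}.\qquad∎$$

### 6.10 Proof of Proposition 3

(i) With probability $2/27$, the two labels are $-a$ and $a$ and the test signal is $0$. On this event $h_2(y)=a\tanh(ay)$. Since $h_2'\ge0$ always,
$$\mathrm{DOF}_2\ge\tfrac{2}{27}\,a\,\mathbb E[v\tanh(av)]\longrightarrow\infty.$$
Rounding $y$ to the nearest atom gives $\mathrm{MMSE}\le4a^2\,\mathbb P(|v|\ge a/2)\to0$.

(ii) Fix $a$ and $N\ge2$. Among the test signal and the labels, two or more are nonzero with probability $O(\epsilon^2)$. If only the test signal is nonzero, the expected error is $a^2$. If only one label $\zeta\sim\mathcal N(0,a^2)$ is nonzero, then
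$$h_N=\frac{\zeta\Lambda}{N-1+\Lambda},\qquad\Lambda=e^{\zeta v-\zeta^2/2}.$$
Therefore
$$\mathrm{MSE}_N=\epsilon\,(a^2+R_N)+O(\epsilon^2),\qquad R_N=N\,\mathbb E\,\frac{\zeta^2\Lambda^2}{(N-1+\Lambda)^2}.$$
Since $\Lambda^2/(1+\Lambda)^2\le\sqrt\Lambda$,
$$R_2\le2\,\mathbb E\big[\zeta^2e^{-\zeta^2/8}\big]\le16/a .$$

Now let $N=\lceil e^{a^2/2}\rceil$. If $\zeta\in[a,a+1]$ and $v\ge a+\frac1{2a}$, then $\Lambda\ge e^{a^2/2}\ge N-1$. For $a\ge1$, these independent events have probabilities at least $c/a$ and $ce^{-a^2/2}/a$, where $c>0$ is an absolute constant. Hence $R_N\ge c^2/4$, which exceeds $R_2$ for large $a$. Taking $\epsilon$ small completes the proof. ∎
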